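# Online Markov Decision Processes Configuration against a Changing Agent: Oblivious Policy Switches Have an Additive Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online configuration of episodic Markov decision processes when the agent's policy changes over time. The configurator picks transition functions from an arbitrary, possibly continuous, set. Losses are adversarial, and one trajectory is observed per episode. Suppose that policies and losses are *oblivious*, that is, fixed in advance, and that the policy switches $S$ times in $T$ episodes. We give an algorithm whose expected regret against the best fixed configuration is at most $\sqrt T+S$ times a polynomial in the numbers of states and actions and in $\log T$. It knows neither $S$ nor the switching times. For policies of total path length $V$, the bound is $\sqrt T+T^{\varepsilon}V$ times a polynomial of degree $O(1/\varepsilon)$. The same bounds hold for adversarial MDPs whose unknown transitions change obliviously. Both terms of $\sqrt T+S$ are necessary. So is obliviousness, since an adaptive agent with $S$ switches can force regret of order $\min\{S^2,\sqrt{ST}\}$ on instances of logarithmic size. The results are statistical, and the algorithm takes exponential time.

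## Introduction

In a configurable Markov decision process (MDP), the learner controls the environment and someone else controls the policy. Maran et al. (2024) study the online version of this problem over a continuous set of transition functions. Against an agent with a fixed deterministic policy, they obtain $\widetilde O(\sqrt T)$ regret for stochastic losses. They leave open both adversarial losses and agents whose policy changes.

Their motivating example shows why these cases matter. A hotel deploys a pricing policy trained offline, and a competitor influences the bookings it receives. Such a policy is retrained and replaced from time to time, and the competitor is not told when.

We ask what one such change costs. Restarting a $\sqrt T$-regret algorithm after each of $S$ switches gives $\sqrt{ST}$, and it requires knowing the switching times. Ignoring the policy altogether gives $\sqrt T$ with a factor exponential in the horizon. We show that, for oblivious sequences, each switch costs only an additive polynomial amount. An agent can therefore replace her policy $\sqrt T$ times, arbitrarily and without notice, and the regret is still of order $\sqrt T$.

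### Related Work

**Online learning in MDPs.** For adversarial losses, bandit feedback and a fixed unknown transition function, Jin et al. (2020) obtain $\widetilde O(\sqrt T)$ regret. Li and Tsuchiya (2026) and Zhang (2026) sharpen this bound. For adversarial transitions, Abbasi-Yadkori, Bartlett, and Szepesvári (2013) obtain $\sqrt T$ regret when each transition function is revealed afterwards. Under bandit feedback, the regret must be linear in $T$ or exponential in the horizon (Tian et al. 2021; Liu, Wang, and Jin 2022). Wang et al. (2026) and Schlisselberg, Lancewicki, and Mansour (2026) give upper bounds exponential in the number of adversarial layers.

**Corrupted and non-stationary MDPs.** The closest result to ours is by Jin et al. (2023). They obtain regret of order $\sqrt T+C^P$ with adversarial losses, where $C^P$ is the cumulative distance of the transitions from one fixed transition function. A single switch at time $T/2$ can make $C^P$ linear in $T$. Wei and Luo (2021) obtain rates $\sqrt{ST}$ and $V^{1/3}T^{2/3}$ against the stronger dynamic benchmark. Their $S$ and $V$ also count changes of the losses, so they do not cover adversarial losses. Qian and Wei (2026) separate oblivious from adaptive adversaries in a different non-stationary bandit problem.

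**Configurable MDPs and Markov games.** Configurable MDPs are due to Metelli, Mutti, and Restelli (2018). Ramponi et al. (2021) treat finitely many configurations and a best-responding agent. Radanovic et al. (2019) and Erez et al. (2023) relate regret to the speed of the other players under stronger feedback than ours. Liu et al. (2026) adapt to a non-stationary opponent, with a benchmark based on Nash values.

### Original Contribution

Let $n$ be the number of state-action pairs.

1. For oblivious policies and losses, our algorithm O-MSCS (Online Multi-Scale Configuration Search) has expected regret $\mathrm{poly}(n,\log T)(\sqrt T+S)$. For any fixed $\varepsilon\in(0,1]$, it can also guarantee $n^{O(1/\varepsilon)}\mathrm{polylog}(T)(\sqrt T+T^\varepsilon V)$. It needs no information about the changes.
2. The same bounds hold for adversarial MDPs with obliviously changing transitions. To our knowledge, no earlier polynomial bound under bandit feedback is additive in the number of switches.
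3. On instances with $n=O(\log T)$, the rate $\sqrt T+S$ is optimal up to logarithms. Adaptive agents force $\Omega(\min\{S^2,\sqrt{ST}\})$, which is $T^{3/4}$ when $S=\sqrt T$.

The main tool is a loss estimator that overestimates *every* configuration by at most a polynomial amount per switch, however rarely that configuration is played. It is built from bursts of exploration that leave the marginal law of each episode's configuration unchanged.

Several ingredients are borrowed. Known pairs come from R-max (Brafman and Tennenholtz 2002), and random multi-scale schedules from Auer, Gajane, and Ortner (2019) and Wei and Luo (2021). Telescoping over random scales follows Rhee and Glynn (2015). We also use occupancy ratios (Xie, Ma, and Wang 2019), size-biasing (Goldstein and Rinott 1996) and exponential weights (Cesa-Bianchi and Lugosi 2006).

Our polynomial factors are large, and we have not optimized them.

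## Problem Formulation

### Online MDPs

We use the loop-free model of Maran et al. (2024), with $T\ge2$ episodes. The finite state space $X$ has layers $X_0=\{x_0\},X_1,\dots,X_H=\{x_H\}$, and $A$ is the finite action space. Transitions lead from each layer to the next. We set $n=|X||A|$ and call $E=(X\setminus\{x_H\})\times A$ the set of *pairs*. For a policy $\pi$, a pair $e=(x,a)$ and a set $\sigma\subseteq E$, we write $\pi(e)=\pi(a|x)$ and $\pi(\sigma)=\prod_{e\in\sigma}\pi(e)$.

### Continuous Configurable-MDPs

The configurator knows $X$, $A$, $T$ and an arbitrary nonempty set $\mathcal I$ of transition functions.

**Algorithm 1: Agent-Configurator Interaction.** In each episode $t\in[T]$:

1. A Markov policy $\pi_t$, possibly stochastic, and a loss $\ell_t:E\to[0,1]$ are set and kept hidden.
2. The configurator chooses $P_t\in\mathcal I$.
3. A trajectory is drawn from $P_t$ and $\pi_t$. The configurator sees its pairs and their losses.

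The setting is *oblivious* if the sequence $(\pi_t,\ell_t)_{t\le T}$ is fixed before the interaction. It is *adaptive* if $\pi_t$ may depend on earlier episodes.

### Occupancy Measures

A *path* is a sequence $z=((x_0,a_0),\dots,(x_h,a_h))$ with $h<H$ and $x_i\in X_i$. We identify it with its set of pairs. We write $z\preceq\tau$ if the trajectory $\tau$ starts with $z$, and $\ell_t(z)$ for the loss of the last pair of $z$. With $Q_P(z)=\prod_{i<h}P(x_{i+1}|x_i,a_i)$, the event $z\preceq\tau$ has probability $Q_P(z)\pi(z)$. The occupancy measure $d^{P,\pi}(e)$ is the probability that the trajectory contains $e$.

### Performance Metric

**Definition 1 (Regret).** The normalized expected loss and the regret are
$$f_t(P)=\frac1H\sum_zQ_P(z)\pi_t(z)\ell_t(z)\in[0,1],\qquad R_T=H\Big(\sum_{t=1}^Tf_t(P_t)-\inf_{P\in\mathcal I}\sum_{t=1}^Tf_t(P)\Big).$$

**Definition 2 (Variation).** Let $S_T$ be the number of $t$ with $\pi_{t+1}\ne\pi_t$, and let $V_T=\sum_{t<T}\max_x\|\pi_{t+1}(\cdot|x)-\pi_t(\cdot|x)\|_1$. For an integer $k\ge1$, set $p=T^{-1/(2k)}$ and
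$$v_t=\min\Big\{1,\ \max_{e\in E}\Big|\ln\frac{\pi_{t+1}(e)+p}{\pi_t(e)+p}\Big|\Big\},\qquad \Delta_T=\sum_{t<T}v_t .$$

Since $|\ln\frac{a+p}{b+p}|\le|a-b|/p$ for $a,b\ge0$, we have $\Delta_T\le\min\{S_T,\ T^{1/(2k)}V_T\}$.

## Generality of the Setting and Interpretation

### Interpreting the Model as an MDP with Changing Transitions

Consider a layered MDP with states $\mathcal S$, actions $\mathcal B$ and unknown transitions $p_t$. Take the pairs $(s,b)$ as states, after a dummy initial state, and let the agent's action be the next state $s'$. Her policy is then $p_t$. A Markov policy $\alpha$ of the learner becomes the configuration
$$P\big((s',b')\mid(s,b),s'\big)=\alpha(b'|s').$$
Actions that do not name a state of the next layer are never played and receive fixed arbitrary transitions. Feedback and regret are preserved, and $n=O(|\mathcal S|^2|\mathcal B|)$.

### Interpreting the Model as a Markov Game

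Consider a fixed Markov game with observed actions. Use the same reduction, but let the agent's action consist of the opponent's action and the next state. Then $S_T$ is the number of switches of the opponent's Markov policy.

## Oblivious Settings

### Algorithm

Suppose that a group of configurations is played with probability $\gamma$. After a switch, estimates at the states that only this group visits stay outdated for about $1/\gamma$ episodes. This is harmless on average, but the best configuration may belong to the group. O-MSCS instead explores the group at full speed with probability $\gamma$, and not at all otherwise. Against an oblivious sequence, the two schedules have the same expected loss.

**Parameters.** The input is an integer $k\ge1$. Let $L=2^m$ be the least power of two with $L\ge\sqrt T$, and set
$$\lambda=\frac1{4L},\qquad\delta=\frac1{100H},\qquad\beta=\frac1{6n(m+1)^2L},\qquad n_0=\Big\lceil\frac{2\ln(1/\beta)}{\delta^2}\Big\rceil,$$
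$$\Gamma=2n^{k+1}(m+1)^3,\qquad M=4(m+1)^2(3|E|+2).$$
Let $\mathcal N\subseteq\mathcal I$ contain one point from each grid cube of side $1/(nHT)$ that meets $\mathcal I$. Then $\ln|\mathcal N|\le n^2\ln(nHT+1)$. Rows of two configurations in the same cube differ by at most $1/(HT)$ in $\ell_1$, so their values $f_t$ differ by at most $1/T$.

Time is divided into *epochs* of $L$ episodes. Each epoch has a fixed reference distribution $\nu$ with full support on $\mathcal N$. We number its episodes $1,\dots,L$.

**Types and features.** Let $K\subseteq E$ be a set of *known* pairs. The *type* of a path consists of its last pair and all its pairs outside $K$. A path is *admissible* if its type has at most $k$ elements, and we only use such types. There are at most $n^k$ of them. The set $\mathcal A(K)$ of admissible paths grows with $K$.

For a set $\mathcal Z$ of paths of one type $\sigma$ and a nonnegative vector $q$ on $K$, define the *feature*
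$$\phi(P,\mathcal Z,q)=\sum_{z\in\mathcal Z}Q_P(z)\prod_{e\in z\setminus\sigma}q(e).$$
All paths of $\mathcal Z$ have the same last pair. Hence, for every policy $\pi$,
$$\pi(\sigma)\,\phi(P,\mathcal Z,\pi)=\mathbb P_{P,\pi}[z\preceq\tau\text{ for some }z\in\mathcal Z],\qquad\phi(P,\mathcal Z,\pi)\le1.\tag{1}$$
The inequality follows from the identity by making $\pi$ play the pairs of $\sigma$ deterministically. The *bands* are the intervals $(2^{-c},2^{1-c}]$ for $c=0,\dots,m$. They cover $(1/L,2]$.

**Probes.** Suppose that each $P\in\mathcal N$ has a *level* in $\{0,\dots,m\}$ and that level $j$ has $\nu$-mass at most $2^{-j}$. A *probe* draws $j$ uniformly. It then selects each $P$ of level $j$ with probability $2^j\nu(P)$, and selects nothing with the remaining probability. The selected configuration is played.

**Surveys.** A *survey* runs on a window of episodes. It maintains levels, initially all $0$. Each level $j<m$ has its own known set $K_j$, initially empty, and uses only probes that drew $j$. There are two kinds of probe.

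- *Design probes* update $K_j$. When $e=(x,a)$ occurs for the $n_0$-th time in the design probes of level $j$, let $N_e$ be the number of those probes that have visited $x$. If $N_e\le2n_0/p$, then $e$ joins $K_j$ with the permanent estimate $\widehat\pi(e)=n_0/N_e$. Otherwise it never joins.
- An *$e$-probe*, for $e=(x,a)$, records at most one bit. If the trajectory visits $x$, level $j$ appends to its list for $e$ the indicator that $a$ was played.

A *cell* of level $j$ is specified by a type $\sigma$ and a band. It consists of the level-$j$ configurations for which $\phi(P,\mathcal Z,\widehat\pi)$ lies in that band, where $\mathcal Z$ is the set of all paths of type $\sigma$ relative to $K_j$.

At the start and after each episode, the survey performs a *sweep*. For $j=0,\dots,m-1$ in turn, while level $j$ has a nonempty cell of mass below $2^{-j}/\Gamma$, it moves the first such cell, in a fixed order, to level $j+1$.

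**Jobs.** A *job* has a *scale* $s\in\{0,\dots,m\}$ and a *target* episode $t$. It runs separate surveys $i=0,\dots,s$ on the windows
$$W_i(t)=\{r\ge1:\ t-2^i<r<t\}.$$
Let $j_i(P)$ be the largest final level of $P$ in surveys $0,\dots,i$. Let $\mathcal K_i(P)$ be the union of the final known sets of these surveys at levels at most $j_i(P)$. Put $\mathcal A_i(P)=\mathcal A(\mathcal K_i(P))$, with $j_{-1}(P)=0$ and $\mathcal A_{-1}(P)=\emptyset$. These sets grow with $i$. The job estimates the part of $f_t(P)$ carried by $\mathcal A_s(P)\setminus\mathcal A_{s-1}(P)$.

Each known pair takes $N_e$, $\widehat\pi(e)$ and its list from the lowest level at which it is known, with ties broken by survey index. Let $q(e)$ be the average of the first $N_e$ bits of that list, counting missing bits as $0$. For a path $z$ of type $\sigma$, let $q^z$ be the same vector computed after setting the first bit to $1$ for each $e\in z\setminus\sigma$.

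For $P$ with $j_s(P)<m$, let $\mathcal Z_\sigma(P)$ be the set of paths in $\mathcal A_s(P)\setminus\mathcal A_{s-1}(P)$ that have type $\sigma$ relative to $\mathcal K_s(P)$. It depends on $P$ only through $(j_{s-1}(P),j_s(P))$.

If $\phi(P,\mathcal Z_\sigma(P),\widehat\pi)$ lies in a band, let $C_\sigma(P)$ be the set of configurations with the same two levels and the same band. Let $\bar\phi(q)$ be the average of $\phi(\cdot,\mathcal Z_\sigma(P),q)$ under $\nu$ conditioned on $C_\sigma(P)$, and set
$$\rho_\sigma(P,q)=\min\{4,\ \phi(P,\mathcal Z_\sigma(P),q)/\bar\phi(q)\},$$
with value $0$ when $\bar\phi(q)=0$.

At episode $t$, the job may receive a *loss probe*, which uses the levels $j_s$. If this probe plays $P'$ and observes $\tau$, the job outputs
$$Y(P)=\frac{M(m+1)}H\sum_\sigma\sum_{z\in\mathcal Z_\sigma(P)}\frac{\mathbf 1\{P'\in C_\sigma(P),\ z\preceq\tau\}}{\nu(C_\sigma(P))}\,\rho_\sigma(P,q^z)\,\ell_t(z).\tag{2}$$
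The sum is over the types for which $C_\sigma(P)$ is defined. We set $Y(P)=0$ if $j_s(P)=m$ or if no loss probe is played.

**Depth.** Probes oversample level $j$ by a factor $2^j$. To cancel this, each job draws a single independent *depth* $D\in\{0,\dots,m\}$ with $\mathbb P[D\ge j]=2^{-j}$. The job *skips* all its probes that draw $j>D$.

**Labels.** A *label* is a tuple (scale, parity, survey index, role). The roles are "design", "loss", and three copies of "$e$-probe" for each $e\in E$. There are $M/2$ labels.

**Algorithm 2: O-MSCS.** Start with $\nu$ uniform on $\mathcal N$. In each epoch:

1. For each scale $s$, split the epoch into consecutive blocks of length $2^s$. Create one job per block, with a uniformly random target in that block. The job's parity is that of the block's index.
2. For $t=1,\dots,L$:
   - Let $\widehat F_{t-1}$ be the sum of $2^sY$ over all jobs with target at most $t-1$. Set $\widetilde F_{t-1}=\min\{\widehat F_{t-1},2L\}$ and $\mu_t\propto\nu\exp(-\lambda\widetilde F_{t-1})$.
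   - With probability $1/2$, play a configuration drawn from $2\mu_t-\nu$.
   - Otherwise draw a uniform label. If it names a design probe or an $e$-probe of a running survey, perform that probe. If it is $(s,\text{parity},0,\text{loss})$ and a job of that scale and parity has target $t$, perform its loss probe.
   - If the label triggers no probe, or the probe is skipped or selects nothing, play a fresh draw from $\nu$ and discard the observation.
3. Replace $\nu$ by $\mu_{L+1}\propto\nu\exp(-\lambda\widetilde F_L)$.

Since $0\le\lambda\widetilde F_t\le1/2$, we have $\nu/2\le\mu_t\le2\nu$, so $2\mu_t-\nu$ is a distribution. A job uses only its own block and the preceding one. Jobs of equal scale and parity therefore never overlap, and labels are unambiguous.

### Upper and Lower Regret Bounds

**Theorem 1.** *There is an absolute constant $c$ such that, for every $\mathcal I$, every $k\ge1$ and every oblivious sequence of policies and losses, Algorithm 2 guarantees*
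$$\mathbb E[R_T]\le n^{ck}\log_2^c(2T)\,\big(\sqrt T+\Delta_T\big)\le n^{ck}\log_2^c(2T)\,\Big(\sqrt T+\min\{S_T,\ T^{1/(2k)}V_T\}\Big).$$

*Proof Sketch.* Sweeps ensure that each configuration below the top level is explored by its level almost as fast as if it were played itself. A survey of length $2^i$ therefore leaves only about a $2^{-i}$ fraction of its trajectories inadmissible, on average over time. A switch that occurred $2^i$ episodes before the target can corrupt only this fraction, and summing over targets gives a logarithm. The same fraction offsets the weight $2^s$ in the variance. Overwriting one bit per pair makes the ratio in (2) unbiased, up to clipping and drift. □

Taking $k=1$ gives the bound $\mathrm{poly}(n,\log T)(\sqrt T+S_T)$. It also gives $\sqrt T$ regret for oblivious softmax policies whose logits move by $O(1/\sqrt T)$ per episode, since then $v_t=O(1/\sqrt T)$. The first reduction above yields the following.

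**Corollary 2.** *Consider an episodic MDP with bandit feedback whose losses and unknown transitions are chosen obliviously. Suppose that the transitions switch $S$ times and have path length $V=\sum_t\max_{s,b}\|p_{t+1}(\cdot|s,b)-p_t(\cdot|s,b)\|_1$. For every $k\ge1$, an algorithm that knows neither $S$ nor $V$ has expected regret*
$$(|\mathcal S||\mathcal B|)^{O(k)}\,\mathrm{polylog}(T)\,\Big(\sqrt T+\min\{S,\ T^{1/(2k)}V\}\Big)$$
*against the best fixed Markov policy.*

The triangle inequality gives $V\le2C^P$, whereas $C^P$ can be linear in $T$ when $S=1$.

The term $\sqrt T$ is necessary already for a fixed agent (Maran et al. 2024, Theorem 6). The second term is necessary by a parity construction of the kind used by Tian et al. (2021) and Liu, Wang, and Jin (2022).

**Theorem 3.** *For $1\le S\le T$, there is an instance with $n=O(\log T)$ and convex $\mathcal I$ on which every algorithm has $\mathbb E[R_T]\ge S/2-1$ for some oblivious sequence with $S_T\le S$ and $V_T\le2S$.*

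## Adaptive Settings

An adaptive agent can save her switches for the moments when she is being observed. This rules out an additive bound.

**Theorem 4.** *For $2\le S\le T$, there are an instance with $n=O(\log T)$, convex $\mathcal I$ and a fixed known loss, and a randomized adaptive agent with $S_T\le S$, such that every algorithm has*
$$\mathbb E[R_T]\ge\tfrac1{72}\min\{S^2,\sqrt{ST}\}-1 .$$

*Proof Sketch.* A costly region contains a hidden free route during one secret phase. In that phase the agent switches after each visit to the region, so visits reveal almost nothing. The configurator must either pay for many visits in every phase or let the free route survive. □

## Conclusions

Against oblivious policies and adversarial losses, the regret of online configuration is $\sqrt T+S$ up to polynomial factors, for any decision space and without knowledge of the switches. The same holds for MDPs with switching transitions. It fails against adaptive agents.

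**Future Works.** We do not know whether the factor $T^{1/(2k)}$ in front of $V_T$ can be removed while keeping a polynomial of fixed degree. It is also open to find the right dependence on $n$, and to identify the decision spaces that admit an efficient algorithm.

## Omitted Proofs

### Oblivious Settings: Upper Bound

We write $a\lesssim b$ if $a\le n^{ck}\log_2^c(2T)\,b$ for an absolute constant $c$. In particular, $H,m,M,\Gamma,n_0,1/\delta\lesssim1$. We complete the last epoch with copies of $\pi_T$ and zero losses. Until the proof of Theorem 1, we fix an epoch and condition on its $\nu$. We write $\langle\nu,g\rangle=\sum_P\nu(P)g(P)$, and we let $\Delta=\sum_{r<L}v_r$ be the variation inside the epoch.

We use one concentration inequality. Let $\xi_1,\xi_2,\ldots\in[0,1]$ be adapted, with conditional means $\bar\xi_i$, and let $\theta\in(0,1]$. With probability at least $1-2\beta$,
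$$\Big|\sum_{i\le N}(\xi_i-\bar\xi_i)\Big|\le\theta\sum_{i\le N}\bar\xi_i+\frac{\ln(1/\beta)}\theta\qquad\text{for all }N.\tag{3}$$
Indeed, $\exp(y)\le1+y+y^2$ on $[-1,1]$, so the two processes $\exp(\pm\theta\sum(\xi_i-\bar\xi_i)-\theta^2\sum\bar\xi_i)$ are supermartingales. Ville's inequality then gives (3).

The *full run* of a job is the process in which no probe is skipped. Each probe at episode $r$ receives an independent trajectory drawn from its selected configuration and $\pi_r$. This is well defined because the policies are oblivious, and it is independent of $D$. **All levels, known sets and lists below refer to the full run.** In (2), we still require that the loss probe is actually played.

**Lemma 5.** *In any survey, the configurations that ever reach level $j\ge1$ have mass at most $2^{-j}/(m+1)$. Hence $\nu\{P:j_i(P)\ge j\}\le2^{-j}$ for all $i$ and $j$, and all probes are well defined.*

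*Proof.* After the first sweep, a sweep moves something only if a known set has changed. So at most $nm+1\le n(m+1)$ sweeps move anything. In one sweep, each of the at most $n^k(m+1)$ cells of level $j-1$ moves at most once. The total mass that reaches level $j$ is therefore at most
$$n^{k+1}(m+1)^2\,2^{1-j}/\Gamma=2^{-j}/(m+1).$$
A job has at most $m+1$ surveys, which gives the second claim. □

**Lemma 6.** *The algorithm can perform every probe that is not skipped and can compute (2). Given the past of the full run, a probe selects and actually plays $P$ with probability $\nu(P)/(m+1)$. Consequently, $\mathbb E[f_t(P_t)]=\mathbb E\langle\mu_t,f_t\rangle$.*

*Proof.* By induction on time, the members and records of levels $0,\dots,j$ depend only on probes that drew a level at most $j$. The algorithm thus knows them for $j\le D$. If a loss probe plays $P'$, then (2) vanishes unless $j_s(P)=j_s(P')\le D$, and in that case it involves only these levels.

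If $P$ has level $j$, the probability in question is
$$\frac1{m+1}\,2^j\nu(P)\,\mathbb P[D\ge j]=\frac{\nu(P)}{m+1}.$$
With the remaining probability, a fresh draw from $\nu$ is played. So, whichever label is drawn, $P_t$ has marginal law $\nu$. Overall its law is $\frac12\nu+\frac12\mathbb E[2\mu_t-\nu]=\mathbb E[\mu_t]$, and $f_t$ is deterministic. □

**Segments.** Scan the epoch, and cut between $r$ and $r+1$ whenever adding $v_r$ would make the variation since the last cut exceed $\delta$. This gives at most $1+\Delta/\delta$ *segments*. For $r\le t$ in the same segment,
$$|\pi_r(e)-\pi_t(e)|\le2(\pi_t(e)+p)\sum_{r\le r'<t}v_{r'}\le2\delta(\pi_t(e)+p).\tag{4}$$
Let $i(t)$ be the largest $i$ such that $t-2^i+1,\dots,t$ all belong to the segment of $t$. Define
$$u_{t,i}=\sum_{\sigma\subseteq E,\ |\sigma|<k}\frac{\pi_t(\sigma)}{1+\sum_{r\in W_i(t)}\pi_r(\sigma)}.$$
The term $\sigma=\emptyset$ shows that $u_{t,i}\ge2^{-i}\ge1/L$.

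**Lemma 7.** *The sum of $u_{t,i}$ over any interval of at most $2^i$ episodes is $\lesssim1$. Moreover, $\sum_{t\le L}u_{t,i(t)}\lesssim1+\Delta$.*

*Proof.* For $t$ in the interval, $W_i(t)$ contains all earlier episodes of the interval. Since $y\le2\ln(1+y)$ on $[0,1]$, the terms of each $\sigma$ are bounded by a telescoping sum of value at most $2\ln(1+L)$. There are at most $n^k$ sets $\sigma$. For the second claim, note that in each segment the episodes with $i(t)=i$ form an interval of length at most $2^i$. □

Now fix a target $t$. Call a pair *heavy* if $\pi_t(e)\ge p$, and *light* otherwise. Call a vector $q$ *accurate* on a known set if $|q(e)/\widehat\pi(e)-1|\le20\delta$ for all its pairs. Since $20\delta H=1/5$, an accurate vector satisfies
$$\tfrac45\,\phi(P,\mathcal Z,\widehat\pi)\le\phi(P,\mathcal Z,q)\le\tfrac54\,\phi(P,\mathcal Z,\widehat\pi).\tag{5}$$
Let $U_i(P)$ be the probability, under $P$ and $\pi_t$, that the trajectory starts with some path outside $\mathcal A_i(P)$.

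Let $\mathcal G$ be the information in the job's full run before episode $t$, except that for each $e$-probe we keep only the selected configuration and whether the state of $e$ was visited. The bits never influence the surveys. Given $\mathcal G$, they are therefore independent, and a bit for $e$ recorded in episode $r$ has mean $\pi_r(e)$.

**Lemma 8.** *For a job with target $t$, there is a $\mathcal G$-measurable event of probability at least $1-1/L$ on which each of its surveys $i\le i(t)$ satisfies the following.*

1. *Every known pair has $|\pi_t(e)/\widehat\pi(e)-1|\le11\delta$ and $N_e(\pi_t(e)+p)\le4n_0$, and its list has at least $N_e$ bits.*
2. *$U_i(P)\lesssim u_{t,i}$ for every $P$ with $j_i(P)<m$.*

*Proof.* We apply (3) at most $3n$ times per survey and level. All applications succeed with probability at least $1-6n(m+1)^2\beta=1-1/L$. Fix a survey $i\le i(t)$.

**(Part 1) Estimates.** Fix a level and a pair $e=(x,a)$. Let $c_N$ be the number of occurrences of $e$ in the first $N$ design visits to $x$. By (4), each conditional mean is at most $2(\pi_t(e)+p)$. Then (3) with $\theta=\delta/2$, together with (4), gives
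$$|c_N-N\pi_t(e)|\le3\delta N(\pi_t(e)+p)+\delta n_0 .$$
If $e$ becomes known, then $c_{N_e}=n_0$ and $N_ep\le2n_0$, so
$$|n_0-N_e\pi_t(e)|\le3\delta N_e\pi_t(e)+7\delta n_0 .$$
This gives both inequalities of claim 1. With (4), they give $|\pi_r(e)-\pi_t(e)|\le8\delta\,\widehat\pi(e)$, so $\pi_r$ is accurate for all $r\in W_i(t)$.

If $e$ is heavy and $c_N=n_0$, then $(1-6\delta)Np\le(1+\delta)n_0$. So a heavy pair always becomes known at its $n_0$-th occurrence.

**(Part 2) Lists.** Consider the design probes and $e$-probes of one level that visit $x$. Both kinds sample trajectories in the same way, so each is a design probe with conditional probability $1/4$. By (3) with $\theta=1/2$, for all $N\ge n_0$, at most $3N/8+2\ln(1/\beta)\le N/2$ of the first $N$ are design probes. A known pair has at least $N_e\ge n_0$ design visits to its state, and hence at least $N_e$ bits.

**(Part 3) Exploration.** Suppose that $P$ has level $j<m$ at episode $r$. Let $g_r(P)$ be the expected number, under $P$ and $\pi_r$, of paths $z\preceq\tau$ that lie in $\mathcal A(K_j)$ and end with a heavy pair outside $K_j$. By (1), this is a sum of terms $\pi_r(\sigma)\phi(P,\mathcal Z,\pi_r)$ over certain types.

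By (1) and (5), $\phi(P,\mathcal Z,\widehat\pi)\le2$. Either this feature is at most $1/L$, or $P$ lies in a cell of mass at least $2^{-j}/\Gamma$. In the second case, (5) shows that every $P'$ in the cell has $\phi(P',\mathcal Z,\pi_r)\ge\phi(P,\mathcal Z,\pi_r)/4$. Therefore
$$g_r(P)\le\frac{2n^k}L+4\Gamma\,G_{r,j},\qquad G_{r,j}=\sum_{P'\text{ of level }j}2^j\nu(P')g_r(P').$$

Let $H\xi_r$ be the number of heavy pairs outside $K_j$ seen by a level-$j$ design probe in episode $r$. Its conditional mean is at least $G_{r,j}/(M(m+1))$. By Part 1, $\sum_rH\xi_r\le nn_0$. So (3) with $\theta=1/2$ gives $\sum_rG_{r,j}\lesssim1$. Levels never decrease, so summing over levels gives
$$\sum_{r\in W_i(t)}g_r(P)\lesssim1\qquad\text{whenever }j_i(P)<m.$$

**(Part 4) Coverage.** By (4), light pairs have $\pi_r(e)\le2p$ for $r\in W_i(t)\cup\{t\}$. A trajectory thus contains at least $k$ light pairs with probability at most $(2np)^k\lesssim1/L$.

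Fix $P$ with $j_i(P)<m$ and a heavy pair $e\notin\mathcal K_i(P)$. Throughout the survey, $e$ is unknown at the current level of $P$. If a trajectory contains $e$, consider its prefix ending at the first heavy unknown pair. This prefix is admissible unless it contains $k$ light pairs. Hence
$$\sum_{r\in W_i(t)}d^{P,\pi_r}(e)\le\sum_{r\in W_i(t)}\big(g_r(P)+(2np)^k\big)\lesssim1.\tag{6}$$

For a set $\sigma$ of fewer than $k$ light pairs, consider the trajectories that contain $e$ and whose set of light pairs is $\sigma$. Write their total probability in episode $r$ as $\pi_r(\sigma)\psi_r$, where $\psi_r$ is the same sum with the factors of $\sigma$ omitted. As in (1), $\psi_t\le1$. The remaining policy factors are heavy, so (4) gives $\psi_r\ge(1-4\delta)^H\psi_t\ge\psi_t/2$. Thus (6) yields
$$\psi_t\Big(1+\sum_{r\in W_i(t)}\pi_r(\sigma)\Big)\lesssim1.$$

A path outside $\mathcal A_i(P)$ has at least $k$ pairs outside $\mathcal K_i(P)$. So the trajectory either contains $k$ light pairs or is counted above for some $e$ and $\sigma$. Summing $\pi_t(\sigma)\psi_t$ over $e$ and $\sigma$, and using $u_{t,i}\ge1/L$, proves claim 2. □

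Let $Y_{t,s}$ be the output of a job of scale $s$, conditioned on having target $t$. The quantity it estimates is
$$y_{t,s}(P)=\frac{\mathbf 1\{j_s(P)<m\}}H\sum_{z\in\mathcal A_s(P)\setminus\mathcal A_{s-1}(P)}Q_P(z)\pi_t(z)\ell_t(z).$$
Write $s^-=\max\{s-1,0\}$.

**Lemma 9.** *Let $i=\min\{s^-,i(t)\}$.*

1. *$\mathbb E[Y_{t,s}(P)]\lesssim u_{t,i}$ for every $P$, and $\langle\nu,\mathbb E[Y_{t,s}^2]\rangle\lesssim u_{t,i}$.*
2. *If $s\le i(t)$, then for every $P$,*
$$\big|\mathbb E[Y_{t,s}(P)]-\mathbb E[y_{t,s}(P)]\big|\lesssim\frac1L+u_{t,s^-}\sum_{r\in W_s(t)}v_r .$$

*Proof.* By Lemma 6, given $\mathcal G$ and the bits, the loss probe takes place and plays $P'$ with probability $\nu(P')/(M(m+1))$. Let $\bar Q_\sigma$ be the average of $Q_{P'}$ under $\nu$ conditioned on $C_\sigma(P)$. For $j_s(P)<m$,
$$\mathbb E[Y_{t,s}(P)\mid\mathcal G]=\frac1H\sum_\sigma\sum_{z\in\mathcal Z_\sigma(P)}\bar Q_\sigma(z)\pi_t(z)\ell_t(z)\,\mathbb E[\rho_\sigma(P,q^z)\mid\mathcal G].\tag{7}$$

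**(Part 1) Size.** Put $w_\sigma(P)=\sum_{z\in\mathcal Z_\sigma(P)}\bar Q_\sigma(z)\pi_t(z)\le1$. If $s\ge1$, every $P'\in C_\sigma(P)$ has $j_i(P')<m$, and $\mathcal Z_\sigma(P)=\mathcal Z_\sigma(P')$ is disjoint from $\mathcal A_i(P')$. So on the event of Lemma 8,
$$w_\sigma(P)\lesssim u_{t,i}.\tag{8}$$
For $s=0$ this holds because $u_{t,0}\ge1$.

We have $\rho_\sigma\le4$, and a trajectory starts with at most one path of each type. Using Cauchy–Schwarz over types for the second bound,
$$\mathbb E[Y_{t,s}(P)\mid\mathcal G]\le4\sum_\sigma w_\sigma(P),\qquad\mathbb E[Y_{t,s}(P)^2\mid\mathcal G]\lesssim\sum_\sigma\frac{w_\sigma(P)}{\nu(C_\sigma(P))}.$$
For each $\sigma$, the sum $\sum_P\nu(P)/\nu(C_\sigma(P))$ is the number of distinct sets $C_\sigma(P)$, which is at most $(m+1)^3$. The complement of the event of Lemma 8 contributes $\lesssim1/L\le u_{t,i}$ to both bounds. This proves claim 1.

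For claim 2, that complement again contributes $\lesssim1/L$, and both quantities vanish if $j_s(P)=m$. So condition on $\mathcal G$, assume that the event holds and that $j_s(P)<m$, and fix a type $\sigma$. Abbreviate $\phi(q)=\phi(P,\mathcal Z_\sigma(P),q)$. If $C_\sigma(P)$ is undefined, then (1) and (5) force $\phi(\widehat\pi)\le1/L$, and this type contributes at most $2/L$ to $y_{t,s}(P)$. Assume from now on that it is defined.

**(Part 2) Removing the drift.** Replace the first $N_e$ bits of each $e\in\mathcal K_s(P)$ by independent bits of mean $\pi_t(e)$. By (4) and Lemma 8, their joint law changes in total variation by at most
$$\sum_e2N_e(\pi_t(e)+p)\sum_{r\in W_s(t)}v_r\le8nn_0\sum_{r\in W_s(t)}v_r .$$
By (8) and $\rho_\sigma\le4$, the term of $\sigma$ in (7) changes by $\lesssim u_{t,s^-}\sum_{r\in W_s(t)}v_r$. The remaining expectations are over the new bits.

**(Part 3) Unbiasedness.** For every function $g$ and every $z\in\mathcal Z_\sigma(P)$,
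$$\pi_t(z\setminus\sigma)\,\mathbb E[g(q^z)]=\mathbb E\Big[g(q)\prod_{e\in z\setminus\sigma}q(e)\Big].\tag{9}$$
To see this, let $b_e$ be the first bit of $e$. The left side equals $\mathbb E[g(q)\prod_{e\in z\setminus\sigma}b_e]$ by independence. So does the right side, because given $q$ the bits $b_e$ are independent with means $q(e)$.

Applying (9) to $g=\rho_\sigma(P,\cdot)$ gives
$$\sum_{z\in\mathcal Z_\sigma(P)}\bar Q_\sigma(z)\pi_t(z)\,\mathbb E[\rho_\sigma(P,q^z)]=\pi_t(\sigma)\,\mathbb E[\bar\phi(q)\rho_\sigma(P,q)]=\pi_t(\sigma)\,\mathbb E\big[\min\{4\bar\phi(q),\phi(q)\}\big].$$
By independence, $\mathbb E[\phi(q)]=\phi(\pi_t)$. Also, $\ell_t(z)$ is constant on $\mathcal Z_\sigma(P)$. Without the minimum, we would therefore obtain exactly the contribution of $\sigma$ to $y_{t,s}(P)$.

**(Part 4) Clipping.** If $q$ is accurate, then (5) and the common band give $\phi(q)\le2(5/4)^2\bar\phi(q)\le4\bar\phi(q)$. By (9) and (1), the minimum thus costs at most
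$$\mathbb E\big[\phi(q)\mathbf 1\{q\text{ is inaccurate}\}\big]\le\max_z\mathbb P[q^z\text{ is inaccurate}].$$
By (3) with $\theta=\delta$, with probability at least $1-2n\beta\ge1-1/L$, each sum of bits is within $2\delta n_0$ of $N_e\pi_t(e)$. That number is within $11\delta n_0$ of $n_0$, and overwriting one bit changes the sum by at most $1\le\delta n_0$. In that case $q^z$ is accurate. Summing over the at most $n^k$ types proves claim 2. □

**Proposition 10.** *Let $F_t=\sum_{r\le t}f_r$. There is a number $B$, independent of $\nu$, with $1\le B\lesssim1+\Delta$, such that for all $t\le L$:*

1. *$\mathbb E[\widehat F_t(P)]\le F_t(P)+B$ for every $P\in\mathcal N$;*
2. *$\langle\nu,\mathbb E[\widehat F_t]\rangle\ge\langle\nu,F_t\rangle-B$;*
3. *$\langle\nu,\mathrm{Var}[\widehat F_t]\rangle\le LB$.*

*Proof.* An episode is the target of a scale-$s$ job with probability $2^{-s}$. Hence $\mathbb E[\widehat F_t]=\sum_{r\le t}\sum_s\mathbb E[Y_{r,s}]$.

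Every label has probability $1/M$ in every episode, independently across episodes. So surveys $0,\dots,s$ have the same joint law in all jobs with target $r$ and scale at least $s$. We may therefore evaluate all the $\mathbb E[y_{r,s}]$ with $s\le i(r)$ in one job of scale $i(r)$.

In that job, the sets $\mathcal A_s(P)\setminus\mathcal A_{s-1}(P)$ partition $\mathcal A_{i(r)}(P)$. So $\sum_{s\le i(r)}y_{r,s}(P)\le f_r(P)$. If $j_{i(r)}(P)<m$, this sum is also at least $f_r(P)-U_{i(r)}(P)$. By Lemma 5, the other configurations have mass at most $1/L$. Lemma 8 then gives
$$\Big\langle\nu,\ f_r-\sum_{s\le i(r)}\mathbb E[y_{r,s}]\Big\rangle\lesssim u_{r,i(r)}.$$

Apply claim 2 of Lemma 9 for $s\le i(r)$ and claim 1 for $s>i(r)$. For every $P$,
$$\Big|\sum_s\mathbb E[Y_{r,s}(P)]-\sum_{s\le i(r)}\mathbb E[y_{r,s}(P)]\Big|\lesssim u_{r,i(r)}+\sum_su_{r,s^-}\sum_{r'\in W_s(r)}v_{r'} .$$
By Lemma 7, the terms $u_{r,i(r)}$ sum to $\lesssim1+\Delta$. For fixed $s$ and $r'$, the episodes $r$ with $r'\in W_s(r)$ lie in two intervals of length $2^{s^-}$. So by Lemma 7 the last terms sum to $\lesssim\Delta$. This proves claims 1 and 2.

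Jobs of equal scale and parity use disjoint episodes, so their contributions to $\widehat F_t$ are independent. There are $2(m+1)$ such families. By Cauchy–Schwarz and Lemmas 9 and 7,
$$\langle\nu,\mathrm{Var}[\widehat F_t]\rangle\le2(m+1)\sum_s2^s\sum_{r\le L}\langle\nu,\mathbb E[Y_{r,s}^2]\rangle\lesssim\sum_s2^s\sum_{r\le L}\big(u_{r,s^-}+u_{r,i(r)}\big)\lesssim\sum_s2^s\Big(\frac L{2^s}+1+\Delta\Big).$$
This is $\lesssim L(1+\Delta)$. □

**Proof of Theorem 1.**

**(Part 1) Truncation.** Let $\zeta_t=\widetilde F_t-F_t$. We claim that
$$\langle\nu,|\mathbb E[\zeta_t]|\rangle\le4B,\qquad\langle\nu,\mathbb E[\zeta_t^2]\rangle\le4LB.\tag{10}$$
If $B>L$, this follows from $|\zeta_t|\le2L$.

Otherwise, let $b=\mathbb E[\widehat F_t]-F_t$. Proposition 10 gives $-L\le b\le B$ and $\langle\nu,b\rangle\ge-B$. Hence $\langle\nu,|b|\rangle\le3B$ and $\langle\nu,b^2\rangle\le3LB$. Adding the variance gives $\langle\nu,\mathbb E[(\widehat F_t-F_t)^2]\rangle\le4LB$. Since $F_t\le L$, truncation does not increase the squared error, and
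$$0\le\widehat F_t-\widetilde F_t\le(\widehat F_t-F_t)^2/(4L).$$
This proves (10).

**(Part 2) One epoch.** For $F:\mathcal N\to[0,2L]$, let $\mu[F]\propto\nu\exp(-\lambda F)$ and $\Phi(F)=-\lambda^{-1}\ln\langle\nu,\exp(-\lambda F)\rangle$. Then $\mu[F]\le2\nu$. Hoeffding's lemma gives $\langle\mu[F_{t-1}],f_t\rangle\le\Phi(F_t)-\Phi(F_{t-1})+\lambda/8$, so
$$\sum_{t\le L}\langle\mu[F_{t-1}],f_t\rangle\le\Phi(F_L)+\tfrac1{32}.$$

In a direction $\zeta$, and with $\mu=\mu[F]$, the first two derivatives of $\Phi$ are $\langle\mu,\zeta\rangle$ and $-\lambda\mathrm{Var}_\mu(\zeta)$. Those of $F\mapsto\langle\mu[F],f\rangle$ are
$$-\lambda\big\langle\mu,(f-\langle\mu,f\rangle)\zeta\big\rangle\qquad\text{and}\qquad\lambda^2\big\langle\mu,(f-\langle\mu,f\rangle)(\zeta-\langle\mu,\zeta\rangle)^2\big\rangle .$$
We expand to second order around $F_{t-1}$ and $F_L$. These points are deterministic, so the expected first-order terms involve only $\mathbb E[\zeta]$. By (10),
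$$\mathbb E\langle\mu_t,f_t\rangle\le\langle\mu[F_{t-1}],f_t\rangle+8\lambda B+4\lambda^2LB,\qquad\Phi(F_L)\le\mathbb E[\Phi(\widetilde F_L)]+8B+4\lambda LB .$$
With Lemma 6 and $\lambda L=1/4$, we obtain
$$\sum_{t\le L}\mathbb E[f_t(P_t)]\le\mathbb E[\Phi(\widetilde F_L)]+12B.$$

**(Part 3) Summing over epochs.** Let $\nu'$ be the next reference distribution. For every $P\in\mathcal N$,
$$\Phi(\widetilde F_L)=\widetilde F_L(P)+\lambda^{-1}\ln\frac{\nu'(P)}{\nu(P)},$$
and $\mathbb E[\widetilde F_L(P)]\le F_L(P)+B$ by Proposition 10. Across epochs, the logarithms telescope to at most $\ln|\mathcal N|$. Adding the discretization error gives
$$\frac{\mathbb E[R_T]}H\le1+4L\ln|\mathcal N|+13\sum_{\text{epochs}}B\ \lesssim\ \sqrt T+\lceil T/L\rceil+\Delta_T\ \lesssim\ \sqrt T+\Delta_T.\qquad\square$$

### Oblivious Settings: Lower Bound

Both lower bounds use the following *maze*. Let $g=\lceil3\log_2T\rceil$ and $A=\{0,1\}$. The maze has an entrance, states $(h,c,b)$ for $h\in[g]$ and $c,b\in\{0,1\}$, and two final states $(g+1,b)$.

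The entrance leads to $(1,c,0)$. Action $a$ at $(h,c,b)$ leads to $(h+1,c',b\oplus a)$, or to $(g+1,b\oplus a)$ if $h=g$. The configurator freely chooses the law of each new coordinate $c$, so the decision space is convex. The only loss is $\mathbf 1\{a\ne b\}$ at $(g+1,b)$. We call $(c_1,\dots,c_g)$ the *route*. Against the uniform policy, every pass has expected loss $1/2$.

For a key $w\in\{0,1\}^g$, a *planted policy* is obtained by drawing independent fair bits $y_{h,c}$. It plays $y_{h,c}$ at $(h,c,\cdot)$ and $\bigoplus_hy_{h,w_h}$ at the final states. At the entrance it plays uniformly. Route $w$ then has zero loss.

Along any other route, the $g+1$ actions after the entrance are independent fair bits, as they are under the uniform policy. Suppose that each planted policy is used for at most one pass. Then transcripts that never take route $w$ have the same probability as in the *null model*, in which the agent always plays uniformly in the maze.

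Take $w$ uniform. In the null model, route $w$ is ever taken with probability at most $T2^{-g}\le T^{-2}$. So the joint laws of the hidden parameters and the transcript in the two models are within total variation $T^{-2}$.

**Proof of Theorem 3.** The MDP is the maze. In each of the first $S$ episodes, the agent uses a fresh planted policy with the same uniform key. Afterwards her policy stays fixed and all losses are zero. Thus $S_T\le S$ and $V_T\le2S$.

Route $w$ has total loss $0$. By the comparison above, applied to the first $S$ episodes, the configurator has expected loss at least $S/2-1$. The sequence is drawn before the interaction, so some fixed realization attains this bound. □

### Adaptive Settings

**Proof of Theorem 4.** Let $N=\lfloor S/2\rfloor$ and $G=\min\{N,\lfloor\sqrt{T/N}\rfloor\}$. Split time into $G$ phases, each of at least $T/(2G)$ episodes.

Layers $1,\dots,g$ each have two states, *on* and *off*, and $x_0$ counts as on. The transitions into these layers are unconstrained. In layer $g$, the on state is the entrance of the maze. The off state starts a chain of the same length, with total loss $1/4$, in which the agent's policy is fixed.

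In layers $0,\dots,g-1$, the agent's actions spell the index of the current phase in binary. A configuration can stay on exactly as long as these bits match a given index. It can therefore enter the maze in one chosen phase and in no other.

The agent draws a uniform key $w$ and a uniform secret phase. During that phase she uses planted policies, redrawn after each entry, until the maze has been entered $N$ times in the phase. At all other times she plays uniformly in the maze. She switches at most $G-1+N\le S$ times.

Let $Z$ be the total number of entries, and let $\mathcal E$ be the event that the secret phase has fewer than $N$ entries. Never entering the maze costs $T/4$. On $\mathcal E$, entering only in the secret phase and taking route $w$ costs at most $T/4-T/(8G)$. Hence
$$\mathbb E[R_T]\ge\mathbb E\Big[\text{realized loss}+\frac T{8G}\mathbf 1_{\mathcal E}\Big]-\frac T4 .$$

The bracket lies in $[0,2T]$ and is a function of the transcript and the secret phase. Passing to the null model changes its expectation by at most $2/T\le1$.

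In the null model, the expected loss is $T/4+\mathbb E_0[Z]/4$. The secret phase is independent of the transcript, so $\mathbb P_0[\mathcal E]\ge1-\mathbb E_0[Z]/(GN)$. Therefore
$$\mathbb E[R_T]\ge\frac{\mathbb E_0[Z]}4+\frac T{8G}\max\Big\{0,\ 1-\frac{\mathbb E_0[Z]}{GN}\Big\}-1\ge\min\Big\{\frac{GN}4,\ \frac T{8G}\Big\}-1\ge\frac{GN}8-1,$$
where the last step uses $G^2N\le T$. Finally, $N\ge S/3$ gives
$$GN\ge\min\{N^2,\ \sqrt{NT}/2\}\ge\tfrac19\min\{S^2,\sqrt{ST}\}.\qquad\square$$
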